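# Convex or NP-Hard: A Dichotomy for Maximum Likelihood Estimation of the Likelihood Ratio from Bags

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the exact likelihood of multiple-instance data can be maximized efficiently. In our model, instances are independent given their hidden binary labels, the distribution of the negative class is given, and the labels in a bag follow a known but arbitrary joint law. If the generating polynomial of this law is log-concave, maximum likelihood is a convex problem in the likelihood ratio, and EM approaches the optimal value at rate $O(1/T)$ from every positive initialization. For every other law the problem is NP-hard. The reduction uses additional positive bags of size one, which are unnecessary when every bag contains a positive instance. For exchangeable labels, the convex case is exactly the one where the number of positives is ultra log-concave. For independent labels observed through a logical rule, it is exactly the one where the rule is a generalized matroid. The classical model with i.i.d. instances lies on the convex side. There, a single convex program estimates both the likelihood ratio and the witness rate, and its population solution is the Bayes classifier.

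## 1 Introduction

In Multiple Instance Learning (MIL), labels are attached to bags of instances [1]. A bag is positive when it contains at least one positive instance, called a witness, and the learner is not told which instances these are. The usual algorithms alternate between guessing the witnesses and refitting a model. This is true of margin methods [2], generative models [3], and recent frameworks for general weak supervision [4]. The objectives are non-convex, and the outcome can depend on the initialization and on the assumed fraction of witnesses [5].

Several convex relaxations have been proposed [6, 7]. Li and Sminchisescu [8] suggested that the choice of variable is decisive. They expressed the MIL condition through the sum of instance likelihood ratios in a bag and obtained a convex regression problem. Their program is a surrogate: its estimates are biased, and a second stage is needed to find a threshold. They also attributed part of the non-convexity of MIL to the witness rate, which is unknown and may change between bags. This raises the question of when MIL has an *exact* convex formulation, and when its non-convexity cannot be removed.

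Partial answers are known for other objectives. The noisy-OR conditional log-likelihood is concave after a change of variable specific to OR [9]. As a function of the instance posteriors, the conditional log-loss of a logical rule is convex only for conjunctions of literals [10]. For a Gaussian mean observed through a partition, convex cells give a concave log-likelihood, whereas some non-convex cells give a hard problem [11]. We know of no earlier result that decides tractability for every law of the hidden labels.

In this paper we give such a classification for the generative likelihood with a given negative class. For each known label law, either the problem is already convex in the likelihood ratio, or it is NP-hard. The hardness concerns an unrestricted positive-class distribution on a finite set, so it does not depend on a parametrization. Unless P = NP, the variable chosen in [8] therefore succeeds whenever any efficient exact method does.

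The classification also explains the role of the witness rate. With i.i.d. instances, an unknown rate does not affect convexity. A rate drawn afresh for each bag, from any fixed nondegenerate distribution on $(0,1]$, makes the problem NP-hard once the bags are large enough.

To identify the convex cases we use the theory of log-concave polynomials [12, 13, 14]. Our main technical contribution is the converse, in the spirit of Schaefer's dichotomy [15]: any failure of concavity, however slight, can be turned into a reduction.

## 2 Convexity of the Multiple Instance Likelihood

Let $P_-$ and $P_+\ll P_-$ be the distributions of negative and positive instances, and let $r=dP_+/dP_-$. The ratio used in [8] is $r$ times the prior odds. A **label law** $\pi$ is a distribution on subsets of $[m]=\{1,\dots,m\}$. To generate a bag $B=(x_1,\dots,x_m)$, we draw a witness set $S\sim\pi$. We then draw the $x_i$ independently, from $P_+$ if $i\in S$ and from $P_-$ otherwise. For positive bags in MIL, $\pi(\emptyset)=0$.

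Write $r(B)=(r(x_1),\dots,r(x_m))$ and $z^S=\prod_{i\in S}z_i$. The density of the bag with respect to $P_-^m$ is $g_\pi(r(B))$, where

$$g_\pi(z)=\sum_{S\subseteq[m]}\pi(S)\,z^S .$$

For bags $B_1,\dots,B_n$ with laws $\pi_1,\dots,\pi_n$, maximum likelihood is the problem

$$\max_r\ L(r)=\frac1n\sum_{b=1}^n\log g_{\pi_b}(r(B_b))\qquad\text{s.t.}\quad r\ge0,\quad \mathbb E_{P_-}r=1. \tag{1}$$

The negative class enters only through a linear constraint. In practice it would be replaced by the empirical distribution of the negative instances, as in direct density ratio estimation [16].

A **singleton** is a positive bag of size one, and contributes $\log r(x)$. For a fixed law $\pi$, the problem $\mathrm{ML}(\pi)$ takes as input a finite set $\mathcal X$, a strictly positive rational $P_-$ on $\mathcal X$, a list of bags, and an accuracy $\epsilon\in(0,1)$. Each bag is either a tuple in $\mathcal X^m$ with law $\pi$ or a singleton. The output is a feasible $r$ with $L(r)\ge\max L-\epsilon$. We call $\pi$ **log-concave** if $\log g_\pi$ is concave on $(0,\infty)^m$, and **exchangeable** if $\pi(S)$ depends only on $|S|$.

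**Theorem 1** *Fix a label law $\pi$.*

*a) If $\pi$ is log-concave, then (1) is a convex problem on every data set. For rational $\pi$, $\mathrm{ML}(\pi)$ can be solved in time polynomial in the input length and $\log(1/\epsilon)$.*

*b) If $\pi$ is not log-concave, then $\mathrm{ML}(\pi)$ cannot be solved in time polynomial in the input length and $1/\epsilon$, unless P = NP. Moreover, on some data set (1) has a strictly positive local maximizer that is not global.*

*c) If $\pi$ is not log-concave and $\pi(\emptyset)=0$, the hardness holds without singletons. If $\pi$ is also exchangeable, it holds for a fixed accuracy $\epsilon=\epsilon(\pi)>0$.*

All proofs are given in the appendix. Convexity persists when bags have different log-concave laws, when $r$ is restricted to a convex class, and when an RKHS penalty is added.

To make the boundary explicit we need a definition. A set $A\subset\mathbb N^{m+1}$ is *M-convex* if, whenever $u,v\in A$ and $u_i>v_i$, there is a $j$ with $u_j<v_j$ such that $u-e_i+e_j$ and $v+e_i-e_j$ lie in $A$. A nonempty family $\mathcal S$ of subsets of $[m]$ is a **generalized matroid** if $\{(m-|S|,\mathbf 1_S):S\in\mathcal S\}$ is M-convex [17, 18].

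For $S\subseteq[m]$, let $M_S$ be the symmetric matrix indexed by $\{0\}\cup([m]\setminus S)$ with entries

$$M_{00}=\pi(S),\qquad M_{0i}=\pi(S\cup\{i\}),\qquad M_{ii}=0,\qquad M_{ij}=\pi(S\cup\{i,j\})\quad(i\ne j).$$

**Theorem 2** *a) A law $\pi$ is log-concave if and only if its support is a generalized matroid and every $M_S$ has at most one positive eigenvalue.*

*b) Let $\pi$ be exchangeable, with $w_k=\Pr(|S|=k)$. Then $\pi$ is log-concave if and only if the witness count is ultra log-concave, meaning that $a_k=k!\,w_k$ is supported on an interval and $a_ka_{k+2}\le a_{k+1}^2$ for all $k$.*

*c) Let $\pi$ be the law of i.i.d. labels with rate $\rho\in(0,1)$, conditioned on $S\in\mathcal S$. Then $\pi$ is log-concave if and only if $\mathcal S$ is a generalized matroid.*

Part a) is a non-homogeneous form of the criterion of Brändén and Huh [12], obtained with a homogenization also used in [19]. The sufficiency in c) is due to Eur and Huh [14].

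There is also a simple necessary condition. With $K=|S|$, concavity of $\log g_\pi(s,\dots,s)$ at $s=1$ gives

$$\operatorname{Var}K\le\mathbb EK. \tag{2}$$

Every law whose witness count is more dispersed than a Poisson variable is therefore hard.

## 3 Estimation by Alternating Updates

On the convex side, ordinary EM suffices. Consider the model $r=\sum_j\theta_j\phi_j$, with finitely many basis functions $\phi_j\ge0$ satisfying $\mathbb E_{P_-}\phi_j=1$, and with $\theta$ in the probability simplex. Normalized Gaussian kernels are one choice. Normalized indicators of points give the unrestricted problem. The EM update is

$$\theta_j'=\frac{\theta_j\,\partial_jL(\theta)}{\sum_i\theta_i\,\partial_iL(\theta)}. \tag{3}$$

Its numerator is the posterior expected number of witnesses per bag that come from component $j$.

**Theorem 3** *Let $L=\frac1n\log G$, where $G$ is a nonconstant log-concave polynomial with nonnegative coefficients and degree at most $mn$. From any strictly positive $\theta^0$ in the simplex, the iterates of (3) satisfy*

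$$\max L-L(\theta^T)\le\frac mT\,\log\frac1{\min_j\theta^0_j}.$$

This applies to (1) whenever all bags have log-concave laws and size at most $m$, and the likelihood is not constant. Conversely, the local maximizer in Theorem 1 b) is a fixed point of (3). Hence EM converges to the optimal value on every input of $\mathrm{ML}(\pi)$, from every positive start, if and only if $\pi$ is log-concave.

When $G$ is a product of linear forms, (3) is the classical iteration analyzed in [20, 21]. Our proof extends that analysis with a step related to entropic independence [22].

## 4 Witness Rate and Instance Classification

We now let the witness rate be unknown. Suppose the instance–label pairs are i.i.d. with positive rate $\rho\in(0,1)$, and bags are sampled without regard to their labels. Fix a partition of the subsets of $[m]$ into generalized matroids, one of which is $\{\emptyset\}$. Each bag is annotated with the cell $\mathcal S$ containing its witness set. Standard MIL uses $\{\emptyset\}$ and its complement. Label proportions use one cell per count.

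Take as variables the number $\tau=1-\rho$ and the function $q=\rho r$, and set

$$h_{\mathcal S}(\tau,z)=\sum_{S\in\mathcal S}\tau^{m-|S|}z^S.$$

The joint maximum likelihood problem is

$$\max_{\tau,q\ge0}\ \frac1n\sum_b\log h_{\mathcal S_b}(\tau,q(B_b))\qquad\text{s.t.}\quad \tau+\mathbb E_{P_-}q=1. \tag{4}$$

In standard MIL, a negative bag contributes $m\log\tau$ and a positive bag contributes

$$\log\Big[\prod_i(\tau+q(x_i))-\tau^m\Big].$$

We classify $x$ as positive when $q(x)>\tau$. Let $R(\tau,q)$ be the instance-level 0-1 risk of this rule and $R^*$ the Bayes risk.

**Theorem 4** *In this setting, (4) is jointly convex in $(\tau,q)$. Its population objective is maximized at the true parameters. Let $\mathcal E$ be the population suboptimality of a feasible pair $(\tau,q)$, and let $\nu$ be the probability of a negative bag. If $\mathcal E\le\nu/4$, then*

$$R(\tau,q)-R^*\le\sqrt{\frac{2\mathcal E}{m}}+\frac8m\sqrt{\frac{\mathcal E}{\nu}}.$$

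In this model the threshold, which required a separate stage in [8], comes out of the convex program itself. Theorem 3 applies to (4) with $\theta_0=\tau$ and $q=\sum_{j\ge1}\theta_j\phi_j$.

## 5 Examples

Table 1 applies the dichotomy to common assumptions about positive bags.

Table 1: Complexity of (1) for several label laws.

| Witnesses in a positive bag | Status | Reason |
|---|---|---|
| Exactly one | convex | $g_\pi$ is linear |
| I.i.d. labels, at least one | convex | $a_{k+1}/a_k\propto m-k$ |
| I.i.d. labels, count in a given interval | convex | same ratio |
| I.i.d. labels, at least one in each of several disjoint regions | convex | product of log-concave factors |
| Exchangeable, count uniform on $\{1,\dots,m\}$, $m\ge3$ | hard | $a_1a_3>a_2^2$ |
| A uniformly placed adjacent pair, $m\ge4$ | hard | exchange fails for $\{1,2\},\{3,4\}$ |
| I.i.d. labels, $m=3$, at least one in each of $\{1,2\}$ and $\{2,3\}$ | hard | exchange fails for $\{2\},\{1,3\}$ |

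For exchangeable positive bags of size three, the entire boundary is the inequality $3w_1w_3\le2w_2^2$.

Finally, let each bag draw its own rate $\rho$ from a fixed distribution on $(0,1]$, and keep the bags that contain a witness. If $p_m$ is the probability of keeping a bag, then (2) fails as soon as

$$(1-1/m)\,p_m\,\mathbb E\rho^2>(\mathbb E\rho)^2 .$$

Since $p_m\to1$, this holds for all large $m$ unless $\rho$ is constant. By Theorem 1 c), the likelihood is then hard to maximize even to a fixed accuracy.

## 6 Conclusion

For class-conditionally independent instances, a given negative class and a known label law, maximum likelihood from bags is either convex in the likelihood ratio or NP-hard. The same boundary decides whether EM is independent of its positive initialization on all data sets. The hardness is a worst-case statement about the likelihood, and it does not exclude consistent estimation by other methods from well-specified data. We have not classified the problem with several positive classes, or with the negative distribution optimized jointly.

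## Appendix: Proofs

### A.1 Proof of Theorem 1 a)

Each term of $L$ is concave and the constraints are linear. Use the simplex variables $\theta_x=P_-(x)r(x)$. Mixing an optimum with the uniform vector, with weight $\epsilon/(4m)$ on the latter, loses at most $-m\log(1-\epsilon/(4m))\le\epsilon/2$. We may thus require $\theta_x\ge\epsilon/(4m|\mathcal X|)$. On this polytope $0\le\partial_xL\le m/\theta_x$, and the ellipsoid method [23] gives the stated running time. ∎

### A.2 From non-concavity to two states

In A.2–A.4 we write $g=g_\pi$ and assume that $F=\log g$ is not concave. Since $g$ is multi-affine with nonnegative coefficients summing to one, for $z\ge0$ and $z'>0$ we have

$$F(z)\le\sum_i\log(1+z_i),\qquad F(z)-F(z')\le\sum_i\frac{|z_i-z_i'|}{z_i'}. \tag{5}$$

Let $y$ be the indicator vector of a set drawn with probability $\pi(S)z^S/g(z)$. Differentiation gives

$$z_iz_j\,\partial_i\partial_jF(z)=\operatorname{Cov}(y_i,y_j)-\delta_{ij}\,\mathbb Ey_i. \tag{6}$$

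**Lemma 1** *Let $f$ be continuous and non-concave on $(0,\infty)^d$, and suppose $f\to\infty$ when any one coordinate tends to infinity. Suppose also that $f(z)\le C+\sum_i[\log(1+z_i)+\lambda_i\log z_i]$ with all $\lambda_i>0$. Then $f(z)-c\cdot z$ has at least two maximizers for some $c\in(0,\infty)^d$.*

*Proof.* Let $\hat f$ be the concave envelope of $f$, which is finite. Choose $\bar z$ with $\hat f(\bar z)>f(\bar z)$ and a supergradient $c$ of $\hat f$ at $\bar z$. Then

$$D(z)=\hat f(\bar z)+c\cdot(z-\bar z)-f(z)\ge0,$$

which forces $c>0$. The function $D$ tends to infinity at the boundary of the orthant and grows at least linearly at infinity.

By the definition of the envelope, there are finitely supported random vectors $Z_k$ with mean $\bar z$ and $\mathbb ED(Z_k)\to0$. Hence $D$ has a zero $z^*$. If this zero were unique, then for each $\delta>0$ we would have $\|z-z^*\|\le\delta+C_\delta D(z)$ for all $z$. Taking expectations would give $\bar z=z^*$, contradicting $D(\bar z)>0$. ∎

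**Lemma 2** *There are $\lambda,c\in(0,\infty)^m$ such that*

$$\Phi(z)=F(z)+\sum_i(\lambda_i\log z_i-c_iz_i)$$

*has exactly two maximizers.*

*Proof.* Write $F_\lambda=F+\sum_i\lambda_i\log z_i$. By (6), $F_\lambda$ is concave when all $\lambda_i=m$. It is non-concave when all $\lambda_i$ equal a sufficiently small positive number. Lower the coordinates from $m$ to this number one at a time, and stop at the first coordinate $j$ whose lowering destroys concavity.

For fixed $z_j$, the resulting function is still concave in the remaining variables $z_{-j}$, since this property does not involve $\lambda_j$. Raise the other $\lambda_i$ slightly. Then $F_\lambda$ remains non-concave and is strictly concave in $z_{-j}$.

Lemma 1 gives a $c$ for which $F_\lambda-c\cdot z$ has at least two maximizers, and these differ in coordinate $j$. Define

$$\varphi(t)=\max_{z:\,z_j=t}\Big[F(z)+\sum_{i\ne j}(\lambda_i\log z_i-c_iz_i)\Big].$$

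The maximum is attained at a unique point. The function $\varphi$ is continuous, nondecreasing and at most $C+\log(1+t)$. As $\varphi(t)+\lambda_j\log t$ is not strictly concave, $\varphi(t)+s\log t$ is non-concave for every $s\in(0,\lambda_j)$. By Lemma 1, each such $s$ has a $c(s)>0$ for which $\varphi(t)+s\log t-c(s)t$ has at least two maximizers.

Consider the convex function $\Psi(s,c')=\max_t[\varphi(t)+s\log t-c't]$ on $(0,\infty)^2$. Each maximizer $t$ gives a subgradient $(\log t,-t)$. Three such points are never collinear, so three maximizers give a subdifferential with nonempty interior. By monotonicity of the subdifferential, these interiors are disjoint at distinct points $(s,c')$. There are therefore only countably many such points.

For some $s$ there are thus exactly two maximizers. Replace $(\lambda_j,c_j)$ by $(s,c(s))$. ∎

### A.3 Proof of Theorem 1 b)

Below, $C$ and the constants in $O(\cdot)$ depend only on $\pi$.

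**Blocks.** A *block* consists of finitely many instances with positive real *prices*, together with finitely many bags on them with positive real *weights*. The *cost* of a ratio vector is its price-weighted sum. Its *value* is the weighted log-likelihood minus the cost. The *deficit* $D$ is the maximum value minus the value, and the zeros of $D$ are the *states*. We use two kinds of blocks.

- A *pin* at $a>0$ is a singleton with weight 1 and price $1/a$. Its only state is $a$.
- The *switch* has one $\pi$-bag and $m$ singletons, with the value $\Phi$ of Lemma 2. It has two states $z^0,z^1$. We designate a coordinate in which they take values $\alpha<\beta$, respectively.

These deficits are analytic on the open orthant, tend to infinity at its boundary, and grow linearly at infinity. Łojasiewicz's inequality [24] bounds the absolute value of an analytic function, on a compact set, from below by a multiple of a power of the distance to its zeros. For any fixed finite collection of these blocks there are thus $\kappa>0$ and an integer $\ell\ge1$ with

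$$D(z)\ge\kappa\min\{\operatorname{dist}(z)^\ell,\operatorname{dist}(z)\}, \tag{7}$$

where $\operatorname{dist}$ is the $L_1$ distance to the nearest state.

**Interaction.** There are two cases.

*Case 1: some mixed partial derivative of $F$ is negative at a point $a>0$.*

*Case 2: all mixed partial derivatives are nonnegative everywhere.* One of them is then positive at some point $a>0$, since otherwise the Hessian would be diagonal and nonpositive. Moreover $\Phi$ is supermodular, so the coordinatewise maximum of $z^0$ and $z^1$ is a state. Hence $z^0\le z^1$, and $\gamma=c\cdot(z^1-z^0)$ is positive.

Renumber the positions so that the derivative in question is $\partial_1\partial_2F(a)$, and put $\psi(s,t)=F(s,t,a_3,\dots,a_m)$. We have $e^{\psi}=A_0+A_1s+A_2t+A_3st$ for constants $A_i$. Therefore $\partial_s\partial_t\psi=(A_0A_3-A_1A_2)e^{-2\psi}$ has constant sign, and

$$J=2\,[\psi(\beta,\beta)+\psi(\alpha,\alpha)-\psi(\alpha,\beta)-\psi(\beta,\alpha)]$$

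is negative in Case 1 and positive in Case 2.

**Construction.** Let $\Gamma$ be a $d$-regular graph on $N$ vertices, with $d\ge1$, and let $1\le k\le N$. Choose $\eta$ with $1/\eta$ an integer and $d\eta$ below a sufficiently small constant. Put $W=\eta^{-\ell-1}$. To *scale* a block is to multiply all its weights and prices. The data consist of:

1. One switch per vertex $v$, scaled by $W$. Let $t_v$ be the ratio of its designated instance.
2. Pins at $a_3,\dots,a_m$, each scaled by $WN$.
3. Two $\pi$-bags of weight 1 per edge $uv$. Their first two positions hold the designated instances of $u$ and $v$, in the two orders. The other positions hold the pins from item 2.
4. Two balancing pins, at $2$ and $1/2$, scaled by $WN_+$ and $WN_-$. The numbers $N_\pm$ are chosen below.

We also add a common number $\sigma$ to the price of each designated instance. Let $I(r)$ be the log-likelihood of the edge bags minus $\sigma\sum_vt_v$.

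For a vertex set $U$ spanning $e(U)$ edges, let $r^U$ put the switches in $U$ in state $z^1$, the other switches in state $z^0$, and all pins in their states. By regularity we can choose $\sigma=O(d)$ so that

$$I(r^U)=\text{const}+J\,e(U)+\tfrac12|J|\,|U|. \tag{8}$$

All prices remain positive, because $W\ge1/\eta$. With $\gamma=c\cdot(z^1-z^0)$ in both cases,

$$\operatorname{cost}(r^U)=\text{const}+\big(W\gamma+\sigma(\beta-\alpha)\big)|U|. \tag{9}$$

Let $Q$ be this cost when $|U|=k$. Call the cost minus the sum of the prices the *surplus*. The unscaled balancing pins have surpluses $1/2$ and $-1$, and everything else has total surplus $O(WN)$. We can therefore choose $N_\pm\in[N,CN]$ so that the prices sum to exactly $Q$.

Set $P_-=\text{price}/Q$. This is a probability distribution, and $r\ge0$ is feasible exactly when its cost is $Q$. On the feasible set, the total weighted log-likelihood is

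$$A-W\mathcal D(r)+I(r).$$

Here $A$ does not depend on $r$, and $\mathcal D$ is the sum of the unscaled block deficits, with multipliers $1$, $N$ and $N_\pm$ for items 1, 2 and 4.

**Decoding.** Given $r$, let $U$ be the set of vertices for which $t_v$ exceeds a threshold. We allow any threshold in the middle half of $[\alpha,\beta]$. For each switch, the distance to the decoded state is at most $C$ times the distance to the nearest state.

Let $\Delta$ be the sum of the blockwise $L_1$ distances from $r$ to $r^U$, with the same multipliers as in $\mathcal D$. Apply (7) to the blocks whose distance to the nearest state exceeds $\eta$, and apply (5) to the edge bags. Since $\eta^{-\ell}=\eta W$, we obtain

$$\Delta\le C\eta\,(N+W\mathcal D(r)),\qquad I(r)\le I(r^U)+Cd\Delta. \tag{10}$$

**Rounding.** Round the block weights up to multiples of $\eta$, and list a bag of weight $w$ exactly $w/\eta$ times. By (5), this raises the weighted log-likelihood by at most $C\eta(N+\Delta)$. At $r^U$ it changes it by $O(\eta N)$.

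Next replace $P_-$ by the distribution $\tilde P_-$ proportional to the integers $\lceil\text{price}\cdot W/\eta\rceil$. Then $|\log(\tilde P_-/P_-)|\le\eta/W$. The map $r\mapsto\tilde r=rP_-/\tilde P_-$ is a bijection between the two feasible sets, and it changes each bag's log-likelihood by at most $m\eta/W$. The total weight is $O(WN)$, so the total change is $O(\eta N)$. Decoding $\tilde r$ at a fixed rational threshold near $(\alpha+\beta)/2$ is an allowed decoding of $r$.

Let $\Lambda(r)$ be the weighted log-likelihood of $\tilde r$ on the rounded data. Since $d\eta$ is small, (10) gives, for every feasible $r$ and every $V$ with $|V|=k$,

$$\Lambda(r)\le A+I(r^U)-\tfrac12W\mathcal D(r)+Cd\eta N,\qquad \Lambda(r^V)\ge A+I(r^V)-C\eta N. \tag{11}$$

A solution of $\mathrm{ML}(\pi)$ with $\epsilon=\eta/W$ maximizes $\Lambda$ to within $O(\eta N)$. It therefore satisfies

$$I(r^U)-\tfrac12W\mathcal D(r)\ \ge\ \max_{|V|=k}I(r^V)-Cd\eta N. \tag{12}$$

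The real constants in the construction need not be computed. The rounded data are determined by $\Gamma$ and a constant number of integers, namely the multiplicities of each type of bag and the masses of each type of instance. These integers are polynomially bounded in $N/\eta$. We run the assumed algorithm on all possible tuples, and keep the largest independent set or clique obtained as below.

**Case 1.** Let $\Gamma$ be cubic and let $k$ be its independence number, so that $k\ge N/4$. By (8) and (12), $|U|-2e(U)\ge k-C\eta N$. Deleting one endpoint of each edge inside $U$ leaves an independent set of size at least $(1-4C\eta)k$.

Maximum independent set in cubic graphs has no polynomial-time approximation scheme unless P = NP, and is in fact NP-hard to approximate within some fixed ratio [25]. A sufficiently small constant $\eta$ proves hardness, with constant $\epsilon$.

**Case 2.** Let $\Gamma$ be the complement of a cubic graph, let $k$ be its clique number, and take $\eta=N^{-4}$. The values in (8) differ by $O(N^2)$, so (12) gives $W\mathcal D(r)=O(N^2)$. By (10), $\Delta=O(N^{-2})$, and hence

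$$|Q-\operatorname{cost}(r^U)|\le CW\Delta=O(W/N^2).$$

Since $\gamma>0$, (9) forces $|U|=k$ for large $N$. Now (8) and (12) give $e(U)\ge\binom k2-o(1)$, so $U$ is a maximum clique. Finding one is NP-hard [25], and $1/\epsilon$ is polynomial in $N$.

**Local maxima.** In either case take a graph of the corresponding kind with $N$ large, $\eta=N^{-4}$ and $k=2$. The graph has both edges and non-edges. By (8), some pair $V$ has $I(r^V)$ smaller by $|J|$ than the best pair.

Consider the feasible points within weighted distance $\Delta_0$ of $r^V$, for a small constant $\Delta_0$. They form a compact set of strictly positive vectors, all of which decode to $V$. At distance exactly $\Delta_0$, (10) gives $W\mathcal D=\Omega(N^4)$, so by (11) the objective there is below $\Lambda(r^V)$. The maximum over the set is thus a local maximum of the full problem. By (11) it is at most $A+I(r^V)+o(1)$, which is less than the global maximum. ∎

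### A.4 Proof of Theorem 1 c)

Assume $\pi(\emptyset)=0$. We rebuild the blocks without singletons.

Let $S_0$ be an inclusion-minimal set in the support of $\pi$, and put $k_0=|S_0|\ge1$. Let $\hat g(t,s)$ be $g/\pi(S_0)$ evaluated with $t$ at the positions in $S_0$ and $s$ elsewhere. Then $\hat g(t,0)=t^{k_0}$. Also, $\hat g$ is nondecreasing in $t$, while $\hat g/t^{k_0}$ is nonincreasing in $t$. For each $\delta\in(0,1)$ there is consequently an $M>0$ such that

$$k_0^{-1}\log\hat g(t,s)-Ms\le\log\max(t,\delta)-s\qquad\text{for all }t,s\ge0. \tag{13}$$

Indeed, it suffices to check $t=\delta$, where $\hat g(\delta,s)/\delta^{k_0}$ is a polynomial in $s$ with constant term 1.

In the switch and the pins of item 2, replace each singleton on $x_i$ of weight $\lambda_i$ by a $\pi$-bag of weight $\lambda_i/k_0$. The bag holds $x_i$ at the positions in $S_0$ and one new instance at all other positions. The new instance has price $\lambda_iM$, and we call its ratio $s_i$. At $s=0$ the value of the block is the old value plus a constant.

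Let $z^\delta$ be the coordinatewise maximum of $z$ and $\delta$. Choose $\delta$ so small that the old deficit exceeds twice the sum of the old prices whenever a coordinate equals $\delta$. By (13) and the monotonicity of $F$, the maximum value is still attained at $s=0$, and the new deficit is at least

$$D(z^\delta)-c\cdot(z^\delta-z)+\sum_i\lambda_is_i\ \ge\ \tfrac12D(z^\delta)+\sum_i\lambda_is_i ,$$

where $c$ denotes the old prices. The states are thus the old states with $s=0$. Their costs are unchanged, and (7) still holds with a smaller $\kappa$.

The balancing pins need only have one state each, satisfy (7), and have surpluses of opposite signs. An instance of price 1 that belongs to no bag has state 0 and surplus $-1$. For the other sign, use a single bag $(x,\dots,x)$ of weight 1, with price $c'\in(0,1)$. Every maximizer $t$ of $\log g(t,\dots,t)-c't$ satisfies $c't\ge1$, because $g$ has no constant term. Its surplus is therefore positive. The maximum is a convex function of $c'$, so the maximizer is unique for all but countably many $c'$. Fix such a $c'$. Łojasiewicz's inequality again gives (7).

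The two reductions of A.3 now apply unchanged.

Finally, let $\pi$ also be exchangeable, and let $k$ be the smallest count in its support. Then $1\le k<m$, since a monomial is log-concave. At $z=(s,\dots,s)$ with $s\to0$, the covariance of $y_1$ and $y_2$ in (6) tends to

$$-\frac{k(m-k)}{m^2(m-1)}<0.$$

We are in Case 1, where $\epsilon$ is constant. ∎

### A.5 Proof of Theorem 2

We use three published facts.

- **(F1)** A nonzero homogeneous polynomial of degree $D\ge2$ with nonnegative coefficients is log-concave on the positive orthant if its support is M-convex and each partial derivative of order $D-2$ has a Hessian with at most one positive eigenvalue [12, Theorems 2.25 and 2.30].
- **(F2)** If every edge of an integral polytope is parallel to some $e_i-e_j$, its lattice points form an M-convex set [18, 26].
- **(F3)** Generalized matroids are the families of bases of matroid quotients [17]. For these families $h_{\mathcal S}$ is Lorentzian, hence jointly log-concave [14, Corollary 4.6].

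**a)** Suppose $g=g_\pi$ is log-concave. Let $\mathbf 1_A$ and $\mathbf 1_B$ span an edge of the convex hull of its support, exposed by a vector $\omega$. Substitute $s^{\omega_i}z_i$ for $z_i$, normalize, and let $s\to\infty$. The limit $\pi(A)z^A+\pi(B)z^B$ is log-concave.

Set $z_i=t$ on $A\setminus B$ and $z_i=1$ elsewhere. Then $\pi(A)t^{|A\setminus B|}+\pi(B)$ is log-concave, which forces $|A\setminus B|\le1$. Likewise $|B\setminus A|\le1$. A 0-1 polytope has no lattice points other than its vertices, so after adjoining the coordinate $m-|S|$, (F2) shows that the support is a generalized matroid.

The derivative $f=\partial_Sg$ is the limit of $g/z^S$ as the variables in $S$ tend to infinity. It is therefore zero or log-concave. By the Schur complement formula, the matrix

$$\begin{pmatrix}f&\nabla f^T\\ \nabla f&\nabla^2f\end{pmatrix}$$

has at most one positive eigenvalue on the positive orthant. Its limit at zero is $M_S$.

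Conversely, suppose the two conditions hold. For $D\ge m+2$ consider

$$H_D(u,z)=\sum_S\pi(S)\,z^S\frac{u^{D-|S|}}{(D-|S|)!}.$$

Its support is M-convex. The nonzero Hessians of its derivatives of order $D-2$ are the matrices $M_S$, padded with zeros. By (F1), $H_D$ is log-concave. So is $g(z)=\lim_{D\to\infty}D!\,D^{-D}H_D(D,z)$.

**b)** By the exchange axiom, an exchangeable support is a generalized matroid exactly when its set of counts is an interval.

Put $c_k=w_k/\binom mk=a_k(m-k)!/m!$, and let $|S|=k$ and $d=m-k$. If $d\le1$, the condition on $M_S$ is automatic. Otherwise $M_S$ acts as $-c_{k+2}$ on vectors that vanish at index 0 and sum to zero. On the orthogonal complement its matrix is

$$\begin{pmatrix}c_k&\sqrt d\,c_{k+1}\\ \sqrt d\,c_{k+1}&(d-1)c_{k+2}\end{pmatrix}.$$

There is at most one positive eigenvalue if and only if $(d-1)c_kc_{k+2}\le d\,c_{k+1}^2$. This is $a_ka_{k+2}\le a_{k+1}^2$.

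**c)** Necessity follows from a). Sufficiency follows from (F3), since $g(z)$ is proportional to $h_{\mathcal S}(1-\rho,\rho z)$. ∎

### A.6 Proof of Theorem 3

Jensen's inequality, applied to the monomials of $G$, gives

$$L(z)-L(\theta)\ge\sum_{j:\theta_j>0}\theta_j\,\partial_jL(\theta)\log\frac{z_j}{\theta_j} \tag{14}$$

for $z\ge0$ whenever $G(\theta)>0$, with $0\log0=0$. Write $\mu(\theta)=\sum_j\theta_j\partial_jL(\theta)$, which is at most $m$. Taking $z=\theta'$ in (14) gives $L(\theta')-L(\theta)\ge\mu(\theta)\,\mathrm{KL}(\theta'\|\theta)\ge0$. Every coordinate that occurs in $G$ stays positive along the iteration.

Let $\theta^*$ be a maximizer with support $A$, and put $\mu^*=\mu(\theta^*)$. The optimality conditions give $0\le\partial_jL(\theta^*)\le\mu^*$, with equality on the right for $j\in A$. If $\mu^*$ were zero, concavity would make $G$ bounded on the orthant, hence constant. So $\mu^*>0$, and every coordinate in $A$ occurs in $G$.

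For an iterate $\theta$, define $z_j=\theta_j^*\theta_j/\theta_j'$ on $A$ and $z_j=0$ elsewhere. By (3),

$$z\cdot\nabla L(\theta)=\mu(\theta)=\theta\cdot\nabla L(\theta),$$

so concavity gives $L(z)\le L(\theta)$. Applying (14) at $\theta^*$ yields

$$L(\theta^*)-L(\theta)\le L(\theta^*)-L(z)\le\mu^*\sum_{j\in A}\theta_j^*\log\frac{\theta_j'}{\theta_j}.$$

Sum over the first $T$ iterations. By monotonicity the left sides total at least $T(L(\theta^*)-L(\theta^T))$. The right sides telescope to at most $m\log(1/\min_j\theta_j^0)$. ∎

### A.7 Proof of Theorem 4

Joint convexity is (F3). For a feasible pair, $h_{\mathcal S}(\tau,q(B))$ is the density of an annotated bag, and its sum over the cells is $\prod_i(\tau+q(x_i))$. The true pair $(\tau^*,q^*)$ thus maximizes the population objective, and $\mathcal E$ is the Kullback-Leibler divergence of the true law from the fitted one.

Discard the annotation and apply Pinsker's inequality to one of the $m$ i.i.d. instances. With norms in $L_1(P_-)$, this gives

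$$\|(\tau+q)-(\tau^*+q^*)\|\le\sqrt{2\mathcal E/m}.$$

Now keep only the annotation. The divergence dominates the squared Hellinger distance, so $(\tau^{m/2}-\sqrt\nu)^2\le\mathcal E$, where $\nu=(\tau^*)^m$. Hence $|(\tau/\tau^*)^{m/2}-1|\le\sqrt{\mathcal E/\nu}\le1/2$, and

$$|\tau-\tau^*|\le|\log(\tau/\tau^*)|\le\frac4m\sqrt{\mathcal E/\nu}.$$

The excess risk is the $P_-$-integral of $|q^*-\tau^*|$ over the set where the fitted and Bayes rules disagree. It is at most

$$\|(q-\tau)-(q^*-\tau^*)\|\le\|(\tau+q)-(\tau^*+q^*)\|+2|\tau-\tau^*|.$$

Substituting the two bounds completes the proof. ∎
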